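# OPTIMALITY CONDITIONS FOR DISTRIBUTED AND BOUNDARY CONTROL OF STATIC ELASTOPLASTICITY WITHOUT REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** De los Reyes, Herzog and Meyer derived an optimality system of C-stationary type for a tracking problem in static plasticity with linear kinematic hardening and von Mises yield condition, where the controls are unconstrained volume and boundary loads. A short proof of their theorem is given which needs no regularization. The plastic strain is eliminated pointwise, the adjoint displacement is read off from the optimal control, and the remaining multipliers are found by separating a point from a convex set. The unconstrained volume control is essential for this argument. Gröger regularity of the domain is not required, and a small modification of the proof yields pointwise M-stationarity.

**Key words.** optimal control, elastoplasticity, variational inequality of the second kind, C-stationarity, M-stationarity, separation theorem

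## 1. Introduction.

This paper gives a short proof of the main theorem of de los Reyes et al. [2016]. Let a body $\Omega\subset\mathbb R^3$ be fixed along $\Gamma_D\subset\partial\Omega$, and let $\Gamma_N$ be the rest of its boundary. Write $\mathbb S$ for the symmetric $3\times3$ matrices and $\mathbb Q$ for the trace-free ones among them. The displacement $u$ and the plastic strain $p$ belong to
$$V:=\{u\in H^1(\Omega;\mathbb R^3): u=0\text{ on }\Gamma_D\}\quad\text{and}\quad Q:=L^2(\Omega;\mathbb Q).$$
A load $\ell\in V'$ produces the state $W=(u,p)\in Z:=V\times Q$ determined by the variational inequality (VI)
$$a(W,Y-W)+j(q)-j(p)\ge\langle\ell,v-u\rangle\quad\text{for all }Y=(v,q)\in Z.\tag{1.1}$$
Here
$$a(W,Y)=\int_\Omega(\varepsilon(u)-p):\mathbb C(\varepsilon(v)-q)+p:\mathbb Hq\,dx,\qquad j(p)=\sigma_0\int_\Omega|p|\,dx,$$
with symmetrized gradient $\varepsilon(\cdot)$, elasticity tensor $\mathbb C$, hardening tensor $\mathbb H$ and yield stress $\sigma_0>0$. A control $(f,g)\in U:=L^2(\Omega;\mathbb R^3)\times L^2(\Gamma_N;\mathbb R^3)$ generates the load $\ell=R(f,g)$, where
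$$\langle R(f,g),v\rangle:=\int_\Omega f\cdot v\,dx+\int_{\Gamma_N}g\cdot v\,ds.\tag{1.2}$$
The control problem reads
$$\begin{aligned}&\text{Minimize}\quad J(u,f,g):=\tfrac12\|u-u_d\|^2_{L^2(\Omega)}+\tfrac{\nu_1}2\|f\|^2_{L^2(\Omega)}+\tfrac{\nu_2}2\|g\|^2_{L^2(\Gamma_N)}\\&\text{s.t.}\quad(f,g)\in U\text{ and (1.1) with }\ell=R(f,g).\end{aligned}\tag{1.3}$$

**Theorem 1.1** (de los Reyes et al. [2016, Theorem 1.1]). *Suppose that Assumptions 2.1 and 2.2 hold. Let $(f,g)\in U$ be a local minimizer of (1.3), with load $\ell=R(f,g)$ and state $W=(u,p)$. Then there are $(w,r)\in Z$, $\varrho,\pi\in Q$ and $\vartheta\in L^2(\Omega)$ such that*
$$a(W,Y)+\int_\Omega\varrho:q\,dx=\langle\ell,v\rangle\quad\text{for all }Y=(v,q)\in Z,\tag{1.4a}$$
$$\varrho:p=\sigma_0|p|,\quad|\varrho|\le\sigma_0\quad\text{a.e. in }\Omega,\tag{1.4b}$$
$$a(Y,(w,r))+\int_\Omega\pi:q\,dx=-\int_\Omega(u-u_d)\cdot v\,dx\quad\text{for all }Y=(v,q)\in Z,\tag{1.4c}$$
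$$\nu_1f=w\quad\text{a.e. in }\Omega,\qquad\nu_2g=w\quad\text{a.e. on }\Gamma_N,\tag{1.4d}$$
$$\pi:p=0\quad\text{a.e. in }\Omega,\tag{1.4e}$$
$$\sigma_0r=|p|\,\pi+\vartheta\varrho\quad\text{a.e. in }\Omega,\tag{1.4f}$$
$$\vartheta\,\varrho:\pi\ge0\quad\text{a.e. in }\Omega,\tag{1.4g}$$
$$\vartheta=0\quad\text{a.e. in }\mathcal I:=\{x\in\Omega:|\varrho(x)|<\sigma_0\}.\tag{1.4h}$$

The original proof smooths $j$ and uses $W^{1,p}$ estimates for nonlinear elasticity to differentiate the smoothed solution operator. It then approximates the given minimizer by minimizers of smoothed problems and recovers (1.4e)–(1.4h) from weakly convergent multipliers. The same paper shows that (1.4) is equivalent to the C-stationarity system of Herzog et al. [2012] for the stress-based formulation, which was also obtained by regularization. We know of no earlier proof that avoids such a limit process.

The present proof rests on the following observation. The flow rule fails to be differentiable only on the biactive set
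$$\mathcal B:=\{x\in\Omega:|\varrho(x)|=\sigma_0,\ p(x)=0\}.$$
There, (1.4) amounts to choosing a weight $\alpha(x)\in[0,1]$ between the elastic and the plastic linearization. The adjoint equation contains the product of the unknowns $\alpha$ and $\varepsilon(w)$. However, (1.4d) fixes $w$ in advance, so what remains is an *affine* equation for $\alpha$ on a convex, weak-$*$ compact set. Such an equation can be solved by the separation theorem.

Apart from basic functional analysis, we only use Korn's inequality, the trace theorem and the solvability of coercive VIs. No result of the two papers above enters. As a by-product, (1.4g) can be strengthened to M-stationarity for problem (1.3), see Theorem 6.1.

Several ingredients have predecessors.

- Pointwise elimination of the plastic strain is the return mapping of computational plasticity, and the tensor $D$ of Section 4 corresponds to its consistent tangent, see Simo and Hughes [1998]. De los Reyes et al. [2016, Section 5] perform this elimination for their smoothed equation.
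- Directional differentiability in static plasticity was studied by Herzog et al. [2013] and Betz and Meyer [2015]. The former prove B-stationarity, and strong stationarity for a modified control problem.
- The use of a dense set of controls to construct an adjoint state goes back to Mignot [1976], see also Christof [2018, Section 6.1]. Proposition 5.1 is a variant of this device, written in the manner of exact penalization, cf. Clarke [1983].
- De los Reyes and Quiloango [2022] treat a fluid model with a similar nonsmooth dependence on $\varepsilon(u)$. They differentiate the nonlinearity by dominated convergence, as we do, but construct their multipliers by regularization. An adjoint equation with a weight in $[0,1]$ appears in Christof et al. [2018] for a semilinear problem.
- Harder [2021] and Harder and Wachsmuth [2022] prove M-stationarity by convexity arguments, in finite dimensions and for a class of problems in Lebesgue spaces, respectively. Our separation step is close to their work in spirit.

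Section 2 lists the assumptions, and Section 3 rewrites the forward problem as an equation for $u$. Section 4 computes the directional derivative of the flow rule. Theorem 1.1 is proved in Section 5, and Section 6 contains the refinement.

**Notation.** The Frobenius product and norm are written $p:q$ and $|p|$, and $\tau^D$ is the orthogonal projection of $\tau\in\mathbb S$ onto $\mathbb Q$. All $L^2$ inner products over $\Omega$ are denoted by $(\cdot,\cdot)_\Omega$. The space $V$ carries the $H^1$ norm, and $\langle\cdot,\cdot\rangle$ is the pairing of $V'$ with $V$.

## 2. Standing assumptions.

**Assumption 2.1** (Domain). *$\Omega$ is a bounded Lipschitz domain, $\Gamma_D$ is a closed subset of $\partial\Omega$ with positive surface measure, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$.*

**Assumption 2.2** (Data). *The tensors $\mathbb C,\mathbb H\in L^\infty(\Omega;\mathcal L(\mathbb S))$ are pointwise self-adjoint. There are $\underline c,\underline h>0$ with $\tau:\mathbb C(x)\tau\ge\underline c|\tau|^2$ and $\tau:\mathbb H(x)\tau\ge\underline h|\tau|^2$ for all $\tau\in\mathbb S$ and almost all $x$. Moreover, $u_d\in L^2(\Omega;\mathbb R^3)$, and $\nu_1,\nu_2$ are real constants.*

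These are the hypotheses of de los Reyes et al. [2016], without their requirement that $\Omega\cup\Gamma_N$ be regular in the sense of Gröger.

## 3. Known results.

We recall a classical fact, see e.g. Glowinski [1984, Chapter I].

**Lemma 3.1.** *Let $X$ be a Hilbert space, $\psi:X\to\mathbb R$ convex and continuous, and $b$ a bounded symmetric bilinear form with $b(y,y)\ge\beta\|y\|^2$ for some $\beta>0$. For every $F\in X'$ there is exactly one $y\in X$ with*
$$b(y,z-y)+\psi(z)-\psi(y)\ge F(z-y)\quad\text{for all }z\in X.$$
*The map $F\mapsto y$ is Lipschitz with constant $1/\beta$.*

Indeed, $y$ is the minimizer of $\frac12b(y,y)+\psi(y)-F(y)$. The Lipschitz estimate follows by testing the inequalities for two data with each other's solution and adding.

Since $a(W,W)\ge\underline c\|\varepsilon(u)-p\|_{L^2}^2+\underline h\|p\|_{L^2}^2$, Korn's inequality shows that $a$ is coercive on $Z$. Thus (1.1) has a unique solution, which depends Lipschitz continuously on $\ell\in V'$.

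To eliminate $p$, define $A:V\to V'$, $T:V\to Q$ and $M(x):\mathbb Q\to\mathbb Q$ by
$$\langle Au,v\rangle:=(\mathbb C\varepsilon(u),\varepsilon(v))_\Omega,\qquad Tv:=[\mathbb C\varepsilon(v)]^D,\qquad Mq:=[(\mathbb C+\mathbb H)q]^D.$$
Both $A$ and $M(x)$ are symmetric, and $q:Mq\ge m|q|^2$ with $m:=\underline c+\underline h$. With the adjoint $T^*:Q\to V'$ we have
$$a((u,p),(v,q))=\langle Au-T^*p,v\rangle+(Mp-Tu,q)_\Omega.\tag{3.1}$$
Varying $v$ and $q$ separately, we see that (1.1) is equivalent to $Au-T^*p=\ell$ together with
$$(Mp-\xi,q-p)_\Omega+j(q)-j(p)\ge0\quad\text{for all }q\in Q,\tag{3.2}$$
where $\xi=Tu$. By Lemma 3.1, (3.2) has a unique solution $p=:\Phi(\xi)$ for each $\xi\in Q$. Hence (1.1) is equivalent to
$$\mathcal N(u):=Au-T^*\Phi(Tu)=\ell,\qquad p=\Phi(Tu).\tag{3.3}$$
In particular, every $u\in V$ is the displacement caused by the load $\mathcal N(u)$. The Lipschitz dependence on the load therefore gives a constant $L$ with
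$$\|u_1-u_2\|_V\le L\,\|\mathcal N(u_1)-\mathcal N(u_2)\|_{V'}\quad\text{for all }u_1,u_2\in V.\tag{3.4}$$

The map $\Phi$ acts pointwise. To see this, test (3.2) with $q=p+\chi_E(q_0-p)$, where $E$ is measurable and $q_0$ runs through a countable dense subset of $\mathbb Q$. For almost every $x$ this yields
$$(Mp-\xi):(q_0-p)+\sigma_0|q_0|-\sigma_0|p|\ge0\quad\text{for all }q_0\in\mathbb Q.\tag{3.5}$$
By Lemma 3.1 with $X=\mathbb Q$, the solution of (3.5) is a Lipschitz function of $\xi(x)$ with constant $1/m$.

Inequality (3.5) says that $\varrho:=\xi-Mp$ is a subgradient of $\sigma_0|\cdot|$ at $p$, which is (1.4b). With $\lambda:=|p|/\sigma_0$, the equality case of the Cauchy–Schwarz inequality then gives
$$Mp+\varrho=\xi,\qquad p=\lambda\varrho,\qquad|\varrho|\le\sigma_0,\qquad|\varrho|=\sigma_0\ \text{ if }\lambda>0.\tag{3.6}$$
Finally, for $\xi=Tu$, equation (1.4a) follows from (3.1) and (3.3). So every state satisfies (1.4a) and (1.4b) with $\varrho=Tu-Mp$.

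## 4. Directional differentiability of the flow rule.

Fix a state $(u,p)$, put $\xi=Tu$, and let $\varrho,\lambda$ be as in (3.6). Up to a null set, $\Omega$ is the disjoint union of $\mathcal I$, $\mathcal B$ and the plastic zone $\mathcal P:=\{x\in\Omega:p(x)\ne0\}$.

At a point of $\mathcal B\cup\mathcal P$, consider for given $\eta\in\mathbb Q$ the square linear system
$$Mr+\pi=\eta,\qquad r=\lambda\pi+\theta\varrho,\qquad\varrho:\pi=0\tag{4.1}$$
for $(r,\pi,\theta)\in\mathbb Q\times\mathbb Q\times\mathbb R$. Any solutions $(r,\pi,\theta)$ and $(r',\pi',\theta')$ with data $\eta$ and $\eta'$ satisfy
$$r:\eta'=r:Mr'+\lambda\,\pi:\pi'.\tag{4.2}$$
Taking the two solutions equal, we find $|r|\le|\eta|/m$. For $\eta=0$ this forces $r=0$, then $\pi=0$, and then $\theta=0$. Hence (4.1) is uniquely solvable.

We set $D(x)\eta:=r$ on $\mathcal B\cup\mathcal P$ and $D(x):=0$ on $\mathcal I$. Then $D$ is bounded by $1/m$, measurable by Cramer's rule, and pointwise *symmetric* by (4.2). On $\mathcal B$ we have $\lambda=0$, so that
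$$D\eta=\frac{\varrho:\eta}{\varrho:M\varrho}\,\varrho\quad\text{on }\mathcal B.\tag{4.3}$$

**Lemma 4.1.** *For $\delta\in Q$, let $\alpha_\delta$ be $0$ on $\{x\in\mathcal B:\varrho:\delta<0\}$ and $1$ elsewhere. Then*
$$\frac{\Phi(\xi+t\delta)-\Phi(\xi)}t\to\alpha_\delta\,D\delta\quad\text{in }Q\text{ as }t\searrow0.$$

*Proof.* The quotient is bounded pointwise by $|\delta|/m$. By dominated convergence, it suffices to prove convergence at a fixed point $x$. Let $p_t$ solve (3.5) at $x$ with datum $\xi+t\delta$, and let $\varrho_t,\lambda_t$ be the corresponding quantities in (3.6). All three are Lipschitz in $t$.

If $x\in\mathcal I$, then $|\varrho_t|<\sigma_0$ and thus $p_t=0$ for small $t$, which proves the claim there.

Otherwise, let $(\dot p,\dot\varrho,\dot\lambda)$ be the limit of the bounded difference quotients along some sequence $t_k\searrow0$. We show that $\dot p=\alpha_\delta D\delta$ for any such sequence. From (3.6) and $|\varrho|=\sigma_0$ we get
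$$M\dot p+\dot\varrho=\delta,\qquad\dot p=\lambda\dot\varrho+\dot\lambda\varrho,\qquad\varrho:\dot\varrho\le0.$$
If $\lambda>0$ or $\dot\lambda>0$, then $\lambda_{t_k}>0$ for large $k$. In that case $|\varrho_{t_k}|=\sigma_0$, and so $\varrho:\dot\varrho=0$.

For $x\in\mathcal P$, the triple $(\dot p,\dot\varrho,\dot\lambda)$ therefore solves (4.1) with $\eta=\delta$, that is, $\dot p=D\delta$.

For $x\in\mathcal B$, we have $\dot\lambda\ge0$, $\dot p=\dot\lambda\varrho$ and
$$\varrho:\delta=\dot\lambda\,(\varrho:M\varrho)+\varrho:\dot\varrho.$$
The first summand is nonnegative, the second is nonpositive, and at least one of them vanishes. Hence $\dot\lambda=\max(0,\varrho:\delta)/(\varrho:M\varrho)$, and (4.3) gives $\dot p=\alpha_\delta D\delta$. ∎

In view of (3.3), we obtain for every $v\in V$, as $t\searrow0$,
$$\mathcal N(u+tv)=\mathcal N(u)+t\,\mathcal N'(v)+o(t)\ \text{ in }V',\qquad\mathcal N'(v):=Av-T^*(\alpha_{Tv}\,DTv).\tag{4.4}$$

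## 5. Optimality system.

From now on, $c=(f,g)$ is a local minimizer of (1.3) and $(u,p)$ is its state. We begin with the adjoint displacement.

**Proposition 5.1.** *There exists $w\in V$ which satisfies (1.4d) and*
$$(u-u_d,v)_\Omega+\langle\mathcal N'(v),w\rangle\ge0\quad\text{for all }v\in V.\tag{5.1}$$

*Proof.* Let $h\in U$ and $v\in V$, and let $u_t$ be the displacement for the control $c+th$, so that $\mathcal N(u_t)=\mathcal N(u)+tRh$. By (3.4) and (4.4), we have $\|u_t-u\|_V=O(t)$ and
$$\|u_t-(u+tv)\|_V\le Lt\,\|Rh-\mathcal N'(v)\|_{V'}+o(t).$$
Write $c_\nu:=(\nu_1f,\nu_2g)$. For small $t>0$, local optimality gives
$$0\le J(u_t,c+th)-J(u,c)=(u-u_d,u_t-u)_\Omega+t\,(c_\nu,h)_U+O(t^2).$$
We divide by $t$ and let $t\searrow0$. With $K:=L\|u-u_d\|_{L^2}$, the result is
$$0\le(u-u_d,v)_\Omega+(c_\nu,h)_U+K\,\|Rh-\mathcal N'(v)\|_{V'}\quad\text{for all }v\in V,\ h\in U.\tag{5.2}$$

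Choosing $v=0$ and $\pm h$ shows that $|(c_\nu,h)_U|\le K\|Rh\|_{V'}$. Thus $Rh\mapsto(c_\nu,h)_U$ is a well-defined bounded linear functional on the range of $R$. This range is dense in $V'$, because any $v\in V$ annihilating it satisfies $(\tilde f,v)_\Omega=0$ for all $\tilde f\in L^2(\Omega;\mathbb R^3)$ and hence vanishes. Since $V$ is reflexive, there is $w\in V$ with
$$(c_\nu,h)_U=\langle Rh,w\rangle\quad\text{for all }h\in U.$$
By (1.2), this is (1.4d). We insert this identity into (5.2) and, for fixed $v$, let $Rh\to\mathcal N'(v)$ in $V'$. This yields (5.1). ∎

**Proof of Theorem 1.1.** Conditions (1.4a) and (1.4b) were verified in Section 3. We take $w$ from Proposition 5.1, so that (1.4d) holds.

*Step 1. Choice of the weight:* The set
$$\Lambda:=\{\alpha\in L^\infty(\Omega):0\le\alpha\le1\text{ a.e. in }\Omega,\ \alpha=1\text{ a.e. outside }\mathcal B\}$$
is convex and weak-$*$ compact. For $\alpha\in\Lambda$, define $F_\alpha\in V'$ by
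$$\langle F_\alpha,v\rangle:=(u-u_d,v)_\Omega+\langle Aw,v\rangle-\int_\Omega\alpha\,(DTw):Tv\,dx.$$
Since $A$ and $D$ are symmetric, (5.1) states that
$$\langle F_\alpha,v\rangle\ge0\quad\text{for every }v\in V\text{ and }\alpha=\alpha_{Tv}\in\Lambda.\tag{5.3}$$
For each $v$, the function $\alpha\mapsto\langle F_\alpha,v\rangle$ is affine, and it is weak-$*$ continuous because $(DTw):Tv\in L^1(\Omega)$. Consequently $\{F_\alpha:\alpha\in\Lambda\}$ is convex and weakly compact in $V'$.

If this set did not contain $0$, the separation theorem would provide $v\in V$ with $\langle F_\alpha,v\rangle<0$ for all $\alpha\in\Lambda$, contradicting (5.3). We may therefore fix $\alpha\in\Lambda$ with $F_\alpha=0$.

*Step 2. The adjoint equation (1.4c):* Put
$$r:=\alpha\,DTw\in Q,\qquad\pi:=Tw-Mr\in Q,\qquad\vartheta:=\frac{\varrho:r}{\sigma_0}\in L^2(\Omega).$$
By (3.1) and the symmetry of $a$, every $Y=(v,q)\in Z$ satisfies
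$$a(Y,(w,r))+(\pi,q)_\Omega=\langle Aw-T^*r,v\rangle=\langle F_\alpha,v\rangle-(u-u_d,v)_\Omega.$$
As $F_\alpha=0$, this is (1.4c).

*Step 3. The pointwise relations (1.4e)–(1.4h):* On $\mathcal I$ we have $p=r=0$ and $\vartheta=0$, so all four relations hold.

On $\mathcal P$ we have $\alpha=1$. Hence $(r,\pi,\theta)$ solves (4.1) with $\eta=Tw$ for some $\theta$. The equation $\varrho:\pi=0$ gives (1.4g) and, since $p=\lambda\varrho$, also (1.4e). Moreover $\varrho:r=\theta\sigma_0^2$, so $\vartheta=\sigma_0\theta$. Multiplying $r=\lambda\pi+\theta\varrho$ by $\sigma_0$ now gives (1.4f).

On $\mathcal B$ we have $p=0$, so (1.4e) is trivial. With $s:=\varrho:Tw$ and $k:=\varrho:M\varrho>0$, formula (4.3) yields
$$r=\frac{\alpha s}k\,\varrho,\qquad\vartheta=\frac{\sigma_0\,\alpha s}k,\qquad\varrho:\pi=(1-\alpha)\,s.\tag{5.4}$$
Thus $\sigma_0r=\vartheta\varrho$, which is (1.4f). Finally, $\vartheta\,\varrho:\pi=\sigma_0\,\alpha(1-\alpha)s^2/k\ge0$, which is (1.4g). ∎

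**Remark 5.2.** The density of the range of $R$ comes from the unconstrained volume control in (1.3). Our argument therefore does not cover variants with control constraints or with boundary controls alone, such as the numerical example of de los Reyes et al. [2016, Section 8]. It also gives no information on the convergence of their smoothed problems.

## 6. M-stationarity.

Condition (1.4g) allows $\vartheta$ and $\varrho:\pi$ to be positive at the same point of $\mathcal B$. With the signs used in (1.4), M-stationarity means that this case is excluded. It suffices to restrict the set of weights.

**Theorem 6.1.** *Under the hypotheses of Theorem 1.1, the multipliers in (1.4) can be chosen such that $\vartheta\le0$ a.e. in $\mathcal B$. For this choice, almost every point of $\mathcal B$ satisfies*
$$\vartheta\,(\varrho:\pi)=0\qquad\text{or}\qquad\big(\vartheta<0\ \text{ and }\ \varrho:\pi<0\big).$$

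*Proof.* Let $s$ and $k$ be as in (5.4), and set
$$\mathcal B_+:=\{x\in\mathcal B:s(x)>0\},\qquad\Lambda_0:=\{\alpha\in\Lambda:\alpha=0\text{ a.e. in }\mathcal B_+\}.$$
The set $\Lambda_0$ is again convex and weak-$*$ compact. For $v\in V$, formula (4.3) gives
$$\alpha_{Tv}\,(DTw):Tv=\frac sk\,\max(0,\varrho:Tv)\ge0\quad\text{a.e. in }\mathcal B_+.$$
Replacing $\alpha_{Tv}$ by zero on $\mathcal B_+$ therefore does not decrease the left-hand side of (5.3). So for every $v\in V$ there is $\alpha\in\Lambda_0$ with $\langle F_\alpha,v\rangle\ge0$.

Step 1 above now produces $\alpha\in\Lambda_0$ with $F_\alpha=0$, and Steps 2 and 3 are unchanged. Since $\alpha s\le0$ on $\mathcal B$, (5.4) shows that $\vartheta\le0$ there. The stated alternative follows from (1.4g). ∎
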